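\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pmin}{\underline{\pi}}

\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof for the Distributed Barzilai-Borwein Method over Unbalanced Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence theorem for ADBB, the distributed Barzilai-Borwein (BB) method of Hu, Chen, Zheng, Zhang and Li. Every error caused by the network, including the error in the Perron vector estimate, is collected in one scalar. Linear convergence then follows by adding two inequalities. The comparison matrix of the original theorem can be taken of rank one, so its spectral radius is its trace, and no stability theorem for perturbed linear systems is needed. The same two inequalities also give linear convergence on the part of the stated step-size range that the original proof leaves out.
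\end{abstract}
\begin{keyword}
Distributed optimization; BB step-sizes; row-stochastic weights; gradient tracking; linear convergence.
\end{keyword}
\end{frontmatter}

\section{Introduction}
In learning, estimation and control over networks, a group of $m$ agents often has to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where only agent $i$ can evaluate $f_i$ and messages travel along directed links. We consider $\mu$-strongly convex functions $f_i$ with $L$-Lipschitz gradients.

\subsection{Literature Review}
Qu and Li \cite{QuLi} analyze gradient tracking as inexact gradient descent, coupling three errors through a $3\times3$ matrix. Xi et al.\ \cite{Xi} carry this approach over to row-stochastic weights by letting the agents learn the Perron vector $\pi$, and FROST \cite{FROST} allows each agent its own step-size. Learning $\pi$ adds a state-dependent forcing term to the matrix inequality, and a separate stability argument removes it. On undirected networks, Gao et al.\ \cite{Gao} combine tracking with BB step-sizes \cite{BB} and $H$ consensus rounds per iteration. ADBB, due to Hu et al.\ \cite{Hu}, joins these two lines of work and inherits both layers of analysis.

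That repeated consensus makes a tracking method imitate a centralized one is the guiding idea of Ye et al.\ \cite{Ye}; see Liang et al.\ \cite{Liang} for repeated consensus with row-stochastic weights. Grouping the network variables into one fast subsystem is familiar from singular perturbation analyses such as \cite{Carnevale}. We use both viewpoints, but no theorem from these papers.

\subsection{Motivations}
Let $\alpha_k$ be the vector of step-sizes at iteration $k$, and suppose that
\begin{equation}\label{stated}
\pi^\top\alpha_k<\frac{2}{mL}\quad\text{for all }k.
\end{equation}
Theorem 1 of \cite{Hu} asserts that the vector $t_k$ of consensus, optimality and tracking errors obeys $t_{k+1}\le M_kt_k$ up to a geometrically damped multiple of the local gradients, and that $\rho(M_k)<1$ for suitable $H$. Lemma 12 of \cite{Hu} concludes that ADBB converges linearly.

The derivation uses eleven lemmas, solves a system of inequalities for a positive test vector, and quotes the final stability step from \cite{Xi,FROST}. Its bound on $\rho(M_k)$, like that in \cite{Gao}, also replaces \eqref{stated} by
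\begin{equation}\label{margin}
\pi^\top\alpha_k\le\frac{2}{mL}-\frac{\mu}{mL^2}.
\end{equation}
We seek a direct argument that covers all of \eqref{stated}.

\subsection{Contributions}
(1) We count the forcing term as part of the network error, since it gains the same small factor per iteration as the consensus and tracking errors. One estimate (Lemma \ref{key}) then gives the matrix inequality, its spectral radius and linear convergence together (Theorem \ref{main}). The test vector and the stability argument disappear. Our matrix entries differ from those printed in \cite{Hu}; Section \ref{case} shows that some change is necessary.

(2) As a supplement, Theorem \ref{full} proves linear convergence under \eqref{stated} alone, even with equality allowed.

\subsection{Organization}
Sections \ref{prelim} and \ref{alg} recall the setting and the algorithm. Section \ref{analysis} contains the proofs, Section \ref{case} examines the printed constants, and Section \ref{concl} concludes.

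\subsection{Basic Notations}
The Euclidean norm on $\mathbb R^n$ is $|\cdot|$, and $\rho$ denotes spectral radius. A \emph{stack} is a tuple $x=(x^1,\dots,x^m)$ of vectors in $\mathbb R^n$, on which $m\times m$ matrices act blockwise. A vector of $\mathbb R^n$ is identified with the stack of its $m$ copies. For the probability vector $\pi$ defined below, put
\[
\bar x=\sum_i\pi_ix^i,\qquad x^\perp=x-\bar x,\qquad \|x\|^2=\sum_i\pi_i|x^i|^2 .
\]
Then $\|x\|^2=|\bar x|^2+\|x^\perp\|^2$, and $\|x\|$ is at most the unweighted norm $\|x\|_2$. With $\pmin=\min_i\pi_i$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{mean}
\frac1m\sum_i|x^i|\le\nu\|x\|,\qquad \nu:=(m\pmin)^{-1/2}\ge1 .
\end{equation}

\section{Preliminaries}\label{prelim}
\subsection{Communication Network Model}
The weight matrix $A=[a_{ij}]$ is row-stochastic, and $a_{ij}>0$ exactly when $j=i$ or agent $j$ sends to agent $i$.
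\begin{assumption}\label{A1}
The network is strongly connected, and the agents know their own labels.
\end{assumption}
By the Perron-Frobenius theorem, there is a unique positive probability vector $\pi$ with $\pi^\top A=\pi^\top$. Thus $A$ preserves averages and fixes constant stacks. Its mixing rate is $\sigma=\|A-1_m\pi^\top\|$, the norm of $A$ on stacks of average zero.

\subsection{Problem Reformulation}
\begin{assumption}\label{A2}
Every $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{A3}
Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
Assumptions \ref{A1}--\ref{A3} are in force throughout. Let $x^*$ solve \eqref{problem} and let $\kappa=L/\mu$. Dividing each $f_i$ by $L$ and multiplying the step-sizes by $L$ does not change the iterates $x_k$ below. \emph{We therefore take $L=1$}, so that $\kappa=1/\mu$.

\section{The ADBB Method}\label{alg}
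\subsection{The Barzilai-Borwein Step-Sizes}
For $k\ge1$, agent $i$ forms $s_k^i=x_k^i-x_{k-1}^i$ and $v_k^i=\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)$, and takes
\[
m\alpha_k^i=\frac{|s_k^i|^2}{\langle s_k^i,v_k^i\rangle}
\qquad\text{or}\qquad
m\alpha_k^i=\frac{\langle s_k^i,v_k^i\rangle}{|v_k^i|^2}.
\]
If $s_k^i=0$, any value $m\alpha_k^i\in[1,\kappa]$ may be used. In line with the bound on the largest step-size in \cite[Theorem 1]{Hu}, we take $0<m\alpha_0^i\le\kappa$; see also Remark \ref{compare}.

\subsection{The Iteration}
Let $W=A^H$, $D_k=\operatorname{diag}(\alpha_k)$ and $\nabla F(x)=(\nabla f_i(x^i))_i$. Starting from any $x_0$, with $y_0=I_m$ and $z_0=\nabla F(x_0)$, ADBB \cite{Hu} performs
\begin{equation}\label{adbb}
\begin{aligned}
x_{k+1}&=W(x_k-D_kz_k),\qquad y_{k+1}=Wy_k,\\
z_{k+1}&=W(z_k+u_{k+1}-u_k),\qquad u_k^i:=\nabla f_i(x_k^i)/y_k^{ii},
\end{aligned}
\end{equation}
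where $y_k^{ii}>0$ is the $i$-th diagonal entry of $y_k=W^k$.

\section{Convergence Analysis}\label{analysis}
We write
\[
\varepsilon=\sigma^H,\qquad Y=\sup_{k,i}\,1/y_k^{ii},\qquad g_k=\nabla f(\bar x_k),\qquad \theta_k=m\pi^\top\alpha_k,
\]
and $\lambda(\theta)=\max\{|1-\theta\mu|,|1-\theta|\}$. Condition \eqref{stated} reads $\theta_k<2$, or equivalently $\lambda(\theta_k)<1$.

\subsection{Auxiliary Relations}
The next two lemmas are standard.

\begin{lemma}\label{secant}
Let $\phi\in\{f,f_1,\dots,f_m\}$, $s\ne0$, $v=\nabla\phi(x+s)-\nabla\phi(x)$ and $c=\langle s,v\rangle/|s|^2\in[\mu,1]$. For $\theta\ge0$,
\begin{equation}\label{contract}
\frac{|s-\theta v|^2}{|s|^2}\le1-\theta(2-\theta)c-\theta^2\mu(1-c)\le\lambda(\theta)^2 .
\end{equation}
Moreover $1\le\langle s,v\rangle/|v|^2\le1/c\le\kappa$, so $1\le m\alpha_k^i\le\kappa$ for $k\ge1$.
\end{lemma}
\begin{proof}
A $\mu$-strongly convex function with $1$-Lipschitz gradient satisfies $|v|^2+\mu|s|^2\le(1+\mu)\langle s,v\rangle$ \cite[Theorem 2.1.12]{Nesterov}, that is, $|v|^2\le(c-\mu(1-c))|s|^2$. Expanding $|s-\theta v|^2$ gives the first bound in \eqref{contract}. This bound is affine in $c$, and equals $(1-\theta c)^2$ at $c=\mu$ and $c=1$, which gives the second. The last claim follows from $c^2|s|^2\le|v|^2\le c|s|^2$.
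\end{proof}

\begin{lemma}\label{mix}
We have $\sigma<1$ and
\[
\|Wx\|\le\|x\|,\qquad\|(Wx)^\perp\|\le\varepsilon\|x^\perp\|,\qquad|y_k^{ii}-\pi_i|\le\varepsilon^k .
\]
Hence $m\le1/\pmin\le Y<\infty$, and $Y\le2/\pmin$ if $\varepsilon\le\pmin/2$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\|Ax\|^2\le\sum_{i,j}\pi_ia_{ij}|x^j|^2=\|x\|^2$. As $a_{ii}>0$, equality forces $x^j=x^i$ along every link, so that $x$ is constant. Thus $\sigma<1$, and the first two bounds follow by iteration. For the third, apply the second $k$ times to a stack supported on block $i$, and keep only block $i$ of the result.
\end{proof}

\subsection{Contraction Relationship}
Define the \emph{network error} $d_k$ and the constant $\eta$ by
\[
d_k=\kappa\nu\Big(\|x_k^\perp\|+\frac{\|z_k^\perp\|}{m}+\gamma_k\Big),\qquad
\gamma_k=Y\varepsilon^k\|\nabla F(x_k)\|,\qquad
\eta=12\kappa^2\nu Y\varepsilon .
\]
By Lemma \ref{mix}, $\eta\to0$ as $H\to\infty$.

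\begin{lemma}\label{key}
For all $H\ge1$ and $k\ge0$,
\begin{align}
|\bar x_{k+1}-(\bar x_k-\theta_kg_k)|&\le d_k,\label{slow}\\
d_{k+1}&\le\eta\,(|g_k|+d_k).\label{fast}
\end{align}
\end{lemma}
\begin{proof}
Since $W$ preserves averages and $z_0=u_0$, we have $\bar z_k=\bar u_k$ (the tracking identity of \cite{Xi}). Using $|\pi_i/y_k^{ii}-1|\le Y\varepsilon^k$ and \eqref{mean}, we get
\[
\Big|\frac{\bar z_k}{m}-g_k\Big|
\le\frac1m\sum_i\Big|\frac{\pi_i}{y_k^{ii}}\nabla f_i(x_k^i)-\nabla f_i(\bar x_k)\Big|
\le\nu\big(\gamma_k+\|x_k^\perp\|\big).
\]
Hence $\|z_k/m-g_k\|\le d_k/\kappa$. As $\|mD_k\|\le\kappa$, it follows that $\|D_kz_k-mD_kg_k\|\le d_k$, and averaging gives \eqref{slow}.

Put $S=\kappa|g_k|+d_k$. Each of $\|D_kz_k\|$, $\|x_k^\perp\|$, $\|z_k^\perp\|/m$ and $\gamma_k$ is at most $S$. From $x_{k+1}-\bar x_k=W(x_k^\perp-D_kz_k)$ we read off
\[
\|x_{k+1}^\perp\|\le2\varepsilon S,\qquad
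\|\nabla F(x_{k+1})-\nabla F(x_k)\|\le\|x_{k+1}-x_k\|\le3S .
\]
Together with $|1/y_{k+1}^{ii}-1/y_k^{ii}|\le2Y^2\varepsilon^k$, this gives $\|u_{k+1}-u_k\|\le3YS+2Y\gamma_k\le5YS$. Therefore
\[
\|z_{k+1}^\perp\|\le\varepsilon(m+5Y)S,\qquad
\gamma_{k+1}\le\varepsilon(1+3Y\varepsilon^k)S .
\]
Adding the three contributions and using $m\le Y$ yields
\begin{equation}\label{sharp}
d_{k+1}\le\kappa\nu Y\varepsilon\,(9/m+3\varepsilon^k)\,S,
\end{equation}
which implies \eqref{fast}.
\end{proof}

\subsection{Main Results}
The error vector of \cite{Hu} is $t_k=\big(\|x_k^\perp\|,\ \sqrt m\,|\bar x_k-x^*|,\ \|z_k^\perp\|\big)^\top$. For $q\in(0,1)$, let $M(q)=\mathbf a\mathbf b^\top$, where
\[
\mathbf a=\Big(\frac{\eta}{\kappa\nu},\ \sqrt m\,q,\ \frac{m\eta}{\kappa\nu}\Big)^{\!\top},\qquad
\mathbf b=\Big(\frac{\kappa\nu}{q},\ \frac1{\sqrt m},\ \frac{\kappa\nu}{mq}\Big)^{\!\top}.
\]

\begin{theorem}\label{main}
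Let Assumptions \ref{A1}--\ref{A3} hold and let $q\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $H\ge1$ and every $k\ge0$ with $\lambda(\theta_k)\le q$, we have entrywise
\[
t_{k+1}\le M(q)\,t_k+\frac{\kappa\nu Y}{q}\,\sigma^{kH}\,\|\nabla F(x_k)\|_2\,\mathbf a .
\]
\item[(ii)] The spectral radius is $\rho(M(q))=q+2\eta/q$. It is less than $1$ whenever
\begin{equation}\label{H}
\sigma^H<\frac{q(1-q)\,\pmin}{48\kappa^2\nu}.
\end{equation}
\item[(iii)] If $\lambda(\theta_k)\le q$ for all $k\ge1$, then $\|x_k-x^*\|\le\omega\,\rho(M(q))^k$ for all $k\ge0$ and some constant $\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e_k=|\bar x_k-x^*|$ and $V_k=e_k+d_k/q$, and suppose that $\lambda(\theta_k)\le q$. Since $\nabla f(x^*)=0$, we have $|g_k|\le e_k$, and \eqref{contract} gives $|\bar x_k-\theta_kg_k-x^*|\le qe_k$. Lemma \ref{key} thus yields
\begin{equation}\label{two}
e_{k+1}\le qV_k,\qquad d_{k+1}\le\eta V_k .
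\end{equation}
Hence $V_{k+1}\le(q+\eta/q)V_k$.

The matrix $M(q)$ has rank one, so its spectral radius is $\mathbf b^\top\mathbf a=q+2\eta/q$. Under \eqref{H} we have $Y\le2/\pmin$ and so $2\eta<q(1-q)$, which proves (ii). As $\|x_k-x^*\|\le V_k$, we also obtain (iii). Finally, \eqref{two} gives $t_{k+1}\le V_k\mathbf a$, and $V_k=\mathbf b^\top t_k+\kappa\nu\gamma_k/q$ by definition. This proves (i).
\end{proof}

\begin{remark}\label{compare}
Under \eqref{stated}, take $M_k=M(q_k)$ with any positive $q_k\in[\lambda(\theta_k),1)$. Then (i) and (ii) are the two assertions of \cite[Theorem 1]{Hu}, and (iii) is \cite[Lemma 12]{Hu}. In the range \eqref{margin} treated there, $1\le\theta_k\le2-\mu$ for $k\ge1$, so any positive $q\in[1-1/\kappa,1)$ serves for all these $k$. The rate thus approaches $1-1/\kappa$ as $H$ grows. Initial step-sizes above $\kappa/m$ affect only $\omega$ and the case $k=0$ of (i), where $\kappa$ is to be replaced by $m\max_i\alpha_0^i$.
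\end{remark}

\begin{remark}
The shorter proof loses at most an absolute factor in the requirement on $\sigma^H$. Once $\varepsilon^k\le1/m$, \eqref{sharp} allows $\eta/m$ in place of $\eta$ in \eqref{two}. For $\kappa\ge2$ and $q=1-1/\kappa$, linear convergence under \eqref{margin} therefore needs only $\sigma^H<m^{3/2}\pmin^{1/2}/(24\kappa^3Y)$. The conditions in \cite{Hu} imply, in its notation, $\sigma^H<(m\mu)^2w_7/(w_3w_5)\le m\pmin^{1/2}/(\kappa^3Y)$.
\end{remark}

It remains to treat runs in which $\theta_k$ comes arbitrarily close to $2$. These satisfy \eqref{stated}, but the argument of \cite{Hu} cannot reach them. For fixed $H$ and $\sigma>0$, its matrix is positive with a diagonal entry $\lambda(\theta_k)$, so its spectral radius exceeds $1$ when $\theta_k$ is near $2$. We use instead the fact that a long BB step reveals low curvature along the preceding step. This delayed feedback also underlies the classical analysis for quadratics \cite{DaiLiao}.

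\begin{theorem}\label{full}
Let Assumptions \ref{A1}--\ref{A3} hold, and take $H$ so large that $\eta\le1/(180m\kappa)$; it suffices that $\sigma^H\le\pmin/(4320m\kappa^3\nu)$. If $\theta_k\le2$ for all $k\ge1$, then for some constant $\omega$,
\[
\|x_k-x^*\|\le\omega\Big(1-\frac1{12m\kappa}\Big)^k,\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}
Fix $k\ge1$ and write $\theta=\theta_k\in[1,2]$, $s^i=s_{k+1}^i$, $v^i=v_{k+1}^i$ and $\Delta=d_k+d_{k+1}$. Let $r_i=|s^i-\theta v^i|/|s^i|$, with $r_i=0$ if $s^i=0$. Then $r_i\le1$ by \eqref{contract}. Comparing each local iterate with the average, we obtain from \eqref{mean} and \eqref{slow}
\[
\Big|g_{k+1}-\frac1m\sum_i(g_k+v^i)\Big|\le\Delta,\qquad
\frac1m\sum_i|s^i+\theta g_k|\le2\Delta .
\]
Also $\theta|g_k+v^i|\le|s^i+\theta g_k|+r_i|s^i|\le2|s^i+\theta g_k|+r_i\theta|g_k|$. Hence
\begin{equation}\label{grad}
|g_{k+1}|\le\Big(\frac1m\sum_ir_i\Big)|g_k|+5\Delta .
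\end{equation}

Call $k$ \emph{good} if $\theta_k\le3/2$ or $\theta_{k+1}>3/2$. Of any two consecutive indices, at least one is good. For good $k$, \eqref{contract} gives $r_i^2\le1-3\mu/4$ for some $i$. Indeed, if $\theta\le3/2$, then $\theta(2-\theta)c\ge3\mu/4$ for every $c\in[\mu,1]$. Otherwise $\theta>3/2$ and some agent has $m\alpha_{k+1}^i>3/2$. By Lemma \ref{secant}, either $s^i=0$ or this agent has $c<2/3$, and then $\theta^2\mu(1-c)\ge3\mu/4$.

Put $\delta=\mu/(3m)$, and let $R_k=1-\delta$ for good $k$ and $R_k=1$ otherwise. Then $\frac1m\sum_ir_i\le R_k$ and $R_k\ge1/2$. By \eqref{grad} and \eqref{fast}, $U_k=|g_k|+10d_k$ satisfies
\[
U_{k+1}\le R_k|g_k|+5d_k+15d_{k+1}\le(R_k+15\eta)U_k .
\]
Since $R_k+R_{k+1}\le2-\delta$ and $15\eta\le\delta/4$, the arithmetic-geometric mean inequality gives $U_{k+2}\le(1-\delta/4)^2U_k$. Strong convexity gives $\|x_k-x^*\|\le\kappa|g_k|+d_k\le\kappa U_k$, and the claim follows.
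\end{proof}

\begin{remark}
The hypothesis $\theta_k\le2$ holds automatically if $\kappa\le2$. It cannot be dropped in general. For $m=1$, ADBB is the plain BB method, which can cycle on a smooth strongly convex function \cite[Section 2]{BDH}.
\end{remark}

\section{A Case Study}\label{case}
This section, which the proofs do not use, explains why Theorem \ref{main} does not keep the matrix entries printed in \cite{Hu}. Lemma 7 there converts between norms with the factor $(\max_i\pi_i)^{1/2}$ in place of $\pmin^{-1/2}$, and the resulting inequality can fail.

Take $m=3$, $n=H=1$ and $f_i(x)=h_ix^2/2$ with $h=(1,1,2/3)$. For $p,\sigma\in(0,1)$, let
\[
\pi=\Big(p,\frac{1-p}2,\frac{1-p}2\Big),\qquad A=(1-\sigma)1_3\pi^\top+\sigma I_3 .
\]
The BB step-sizes are $\alpha=(1/3,1/3,1/2)$, and we use them at $k=0$ too. Then $\theta_k\le5/4$, so even \eqref{margin} holds. Let $w=(1-p,-p,-p)$ and $x_0=3w/2$, so that $\bar w=0$ and $\|w\|^2=p(1-p)$. For fixed $p$ and $\sigma\to0$, \eqref{adbb} gives $x_1=\sigma w$ and, with $\beta=1-8p/3$,
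\[
z_1=Au_1=\sigma\beta1_3+O(\sigma^2),\qquad
x_2^\perp=\sigma^2(w-\beta\alpha^\perp)+O(\sigma^3).
\]
Here $\bar x_1=x^*=0$, so the first row of the printed inequality at $k=1$ implies
\[
\|x_2^\perp\|\le\tfrac52\sigma\|x_1^\perp\|+\tfrac12\sigma\|z_1^\perp\|+O(\sigma^2)\|\nabla F(x_1)\|_2
=\tfrac52\sigma^2\|w\|+O(\sigma^3).
\]
This would force $\|w-\beta\alpha^\perp\|\le\frac52\|w\|$. As $p\to0$, the left side tends to $1/12$ and the right side to $0$, a contradiction.

\section{Conclusions and future work}\label{concl}
The average iterate of ADBB performs gradient descent up to a single network error, and each iteration makes that error small relative to the current state. These two facts prove the theorem of \cite{Hu} with corrected constants, and they give linear convergence on its whole stated step-size range. Whether the factor $m$ can be removed from the rate in Theorem \ref{full} is left for future work.

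\end{document}
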